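# The Worst-Case Price of Delta-Sequence Estimators for Lipschitz Conditional *U*-Statistics in $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delta-sequence estimators, which include kernel and histogram estimators, are standard tools of functional regression. We determine how much accuracy can be lost by using them. The setting is a conditional *U*-statistic of fixed order with a bounded, symmetric, nonconstant kernel, a Lipschitz regression operator and a known design law. Risk is root integrated mean squared error. Let the covariate lie in $L^p(0,1)$, $1\le p<\infty$, or in $C[0,1]$, in which case $p=\infty$. The largest ratio, over all design laws, of the risk of the best nonnegative delta-sequence estimator to the minimax risk has exact order $(\log n)^{\max(1/p,\,1-1/p)}$. Allowing arbitrary signed weights that depend on the covariates reduces this worst-case ratio by at most a power of $\log\log n$. In this setting, linear smoothers are rate-optimal for every design on a separable Banach space if and only if the space is finite-dimensional.

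**Keywords:** conditional *U*-statistics; delta sequences; functional data; minimax risk; linear smoothers; geometry of Banach spaces

**MSC:** 62G08; 62C20; 62R10; 46B07

## 1. Introduction

Most nonparametric regression estimators are weighted sums of the responses. For Lipschitz regression with a regular design in $\mathbb R^d$, this restriction costs only a constant factor, since local averages attain the optimal rate [2]. Linear estimators are known to fail on classes with spatially inhomogeneous smoothness [3], but the Lipschitz class is usually regarded as a safe case.

The *U*-statistics of Hoeffding [4] extend averaging to kernels of several observations, and Stute [5] introduced their conditional version. For covariates that are curves, the theory of local averaging is presented in [6]. Delta sequences [7] give a common description of the main smoothers, and were adapted to functional data in [8,9]. Bouzebda, Nezzal and Zari [1] combined these lines of work. They studied conditional *U*-statistics built from nonnegative delta sequences on a separable Banach space, and gave convergence rates under a Lipschitz condition. This leads to a question that upper bounds cannot settle: does this large class contain an optimal estimator?

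Optimality results for functional regression concern particular families of designs, or a worst case over a family. Mas [10] gave pointwise lower bounds through small ball probabilities. Meister [11] obtained optimal rates under metric entropy conditions. Adcock, Maier and Parhi [12] studied product designs in Hilbert space. Liu [13] found the exact rate for Gaussian and uniform product designs with polynomially decaying variances, and it is attained by a linear series estimator. Bizeul and Klartag [14] treated log-concave designs in high dimension. Juditsky and Nemirovski [15] showed that linear estimators are nearly optimal over sets defined by finitely many quadratic constraints, with a loss logarithmic in their number. That result does not control integrated risk for an arbitrary design. For the related quadrature problem, quantization was compared with bump function lower bounds in [16].

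The goal of this paper is to compare delta-sequence estimators with all estimators, design by design. In $L^p$, the worst possible loss is
$$(\log n)^{\theta},\qquad \theta=\max(1/p,\,1-1/p).$$
It is thus $\sqrt{\log n}$ in Hilbert space and $\log n$ in $C[0,1]$. Since functional rates are typically powers of $\log n$, a loss of this size is comparable with the rate itself. Signed weights do not improve the exponent. To our knowledge, neither the comparison for arbitrary designs nor the failure of all linear smoothers for Lipschitz regression in Hilbert space was known.

Several ideas in the proofs come from elsewhere. The upper bound uses the facility location radius of Mettu and Plaxton [17] and a discrete analogue of Eldan's stochastic localization [18]. It also uses Kryštof's argument for Ilmanen's insertion lemma [19] and a rounding in the style of Kleinberg and Tardos [20]. Data-dependent partitions of normed spaces were studied for other purposes in [21]. The lower bounds are inspired by the junta theorems of Friedgut and Austin [22,23]. Lemma 7 is a variant of the spectral concentration theorem of Kelman et al. [24], proved by an induction of Bohnenblust–Hille type [25]. The construction for $p\le2$ combines the coset measures of Khot and Naor [26] with the snowflake universality phenomenon of [27].

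Section 2 introduces the estimators and the conditions. Section 3 states the results, Section 4 gives applications, and Section 5 lists what remains open. All proofs are in Section 6. Appendix A recalls some standard tools.

## 2. Preliminaries and Estimation Procedure

Let $\mathcal X\neq\{0\}$ be a separable real Banach space, with open balls $B(x,t)$. Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$, where $X$ has law $\mu$. For a measurable $\varphi:\mathcal Y^k\to\mathbb R$, the target is
$$r(\mathbf x)=\mathbb E\big(\varphi(Y_1,\dots,Y_k)\mid (X_1,\dots,X_k)=\mathbf x\big),\qquad \mathbf x\in\mathcal X^k .$$
Write $I(k,n)$ for the set of $k$-tuples of distinct indices, and $Y_{\mathbf i}=(Y_{i_1},\dots,Y_{i_k})$. Given a measurable $\delta:\mathcal X^2\to[0,\infty)$, the estimator of [1] is
$$\widehat r_n(\mathbf x)=\frac{\sum_{\mathbf i\in I(k,n)}\varphi(Y_{\mathbf i})\prod_{j=1}^k\delta(x_j,X_{i_j})}{\sum_{\mathbf i\in I(k,n)}\prod_{j=1}^k\delta(x_j,X_{i_j})}.\tag{1}$$
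When the denominator vanishes, we use the plain average of the $\varphi(Y_{\mathbf i})$.

**Definition 1.** *An estimator is* linear *if it has the form*
$$\sum_{\mathbf i\in I(k,n)}W_{\mathbf i}(\mathbf x;X_1,\dots,X_n)\,\varphi(Y_{\mathbf i}),$$
*with real weights that are square integrable in $\mathbf x$. It is a* local average *if the weights are nonnegative and sum to one.*

The risk of an estimator $\widehat r$ is
$$\sup\Big(\mathbb E\,\|\widehat r-r\|^2_{L^2(\mu^k)}\Big)^{1/2},$$
where the supremum runs over all conditional laws of $Y$ given $X$ that satisfy (C.2) below. We denote its infimum by

- $R_n(\mu)$ over all estimators;
- $R_n^{\rm lin}(\mu)$ over linear estimators;
- $R_n^+(\mu)$ over local averages;
- $R_n^\delta(\mu)$ over estimators of the form (1).

In each class the estimator may depend on $\mu$. Clearly $R_n\le R_n^{\rm lin}\le R_n^+\le R_n^\delta$.

### 2.1. Examples of Delta Sequences

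**Example 1** (Kernel estimator). The choice $\delta(x,y)=K(d(x,y)/h)$, with $K\ge0$ and any semi-metric $d$, gives an estimator (1). Nearest neighbour estimators are also local averages.

**Example 2** (Averaged histogram). Let $\pi$ be a random partition of $\mathcal X$, taking finitely many values, each consisting of finitely many Borel cells of positive measure. Put
$$\delta(x,y)=\mathbb E\sum_{A\in\pi}\frac{\mathbb 1_A(x)\mathbb 1_A(y)}{\mu(A)}.\tag{2}$$
This function is bounded, symmetric and nonnegative, and $\int\delta(x,y)\mu(dy)=1$.

**Example 3** (Signed weights). Orthogonal series, local polynomial and kernel ridge estimators are linear, provided that their tuning does not use the responses.

### 2.2. Conditions

**(C.1)** The kernel $\varphi$ is symmetric and not constant, and $|\varphi|\le1$.

**(C.2)** For all $\mathbf x,\mathbf y\in\mathcal X^k$, we have $|r(\mathbf x)-r(\mathbf y)|\le k^{-1}\sum_j\|x_j-y_j\|$.

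**(C.3)** For some $s\in[1,2]$ and $K<\infty$, the norms of both $\mathcal X$ and $\mathcal X^*$ satisfy
$$\|x+y\|^s+\|x-y\|^s\le2\|x\|^s+K\|y\|^s .$$

**(C.4)** For some $p\in[1,\infty]$ and every $m$, there is a linear map $T:\ell_p^m\to\mathcal X$ with $\|v\|_p\le\|Tv\|\le2\|v\|_p$.

### 2.3. Comments on the Assumptions

Conditions (C.1) and (C.2) are in force throughout. They are the boundedness and Lipschitz conditions of [1], with symmetry added and constant kernels excluded.

Every Banach space satisfies (C.3) with $s=1$. For $1<p<\infty$, the space $L^p$ satisfies the inequality in (C.3) with exponent $\min(p,2)$ [28]. By the power mean inequality, it also does so with every smaller exponent $s\ge1$. Hence $L^p$ satisfies (C.3) with $1/s=\max(1/p,1-1/p)$.

Condition (C.4) holds in $L^p(0,1)$, and in $C[0,1]$ with $p=\infty$. By Dvoretzky's theorem [29], it holds with $p=2$ in every infinite-dimensional space.

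## 3. Main Results

The constants $c,C>0$ may depend on $k$, $\varphi$, $p$, $s$ and $K$. They never depend on $n$ or $\mu$.

### 3.1. An Upper Bound for Every Design

**Theorem 1.** *Under (C.1)–(C.3), for every Borel probability measure $\mu$ and every $n\ge\max(k,3)$,*
$$R_n^\delta(\mu)\le C(\log n)^{1/s}R_n(\mu).$$
*The bound is achieved by an averaged histogram (2) that depends on $\mu$ and $n$. If $\dim\mathcal X<\infty$, the factor $(\log n)^{1/s}$ can be replaced by a constant depending on $\mathcal X$.*

**Remark 1.** The functions $\delta_n$ constructed in the proof form a delta sequence in the mean square sense: $\int\delta_n(\cdot,y)f(y)\mu(dy)\to f$ in $L^2(\mu)$ for bounded Lipschitz $f$. We do not claim that they satisfy the additional uniformity conditions of [1, Definition 1]. The lower bounds below hold with or without those conditions.

### 3.2. Lower Bounds for Local Averages and Linear Estimators

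**Theorem 2.** *Assume (C.1), (C.2) and (C.4), and let $\theta=\max(1/p,1-1/p)$.*

*(i) For all large $n$, there is a finitely supported design $\mu$ with*
$$R_n^+(\mu)\ge c\qquad\text{and}\qquad R_n(\mu)\le C(\log n)^{-\theta}.$$

*(ii) For all large $n$, there is a finitely supported design $\mu$ with*
$$R_n^{\rm lin}(\mu)\ge c\qquad\text{and}\qquad R_n(\mu)\le C\Big(\frac{\log\log n}{\log n}\Big)^{\theta}.$$

*(iii) There are fixed designs $\mu',\mu''$ such that each of the following holds for infinitely many $n$:*
$$\frac{R_n^+(\mu')}{R_n(\mu')}\ge c(\log n)^\theta,\qquad \frac{R_n^{\rm lin}(\mu'')}{R_n(\mu'')}\ge c\Big(\frac{\log n}{\log\log n}\Big)^{\theta}.$$

Together with Section 2.3, the two theorems give the following corollaries.

**Corollary 1.** *Assume (C.1) and (C.2). Let $\mathcal X=L^p(0,1)$ with $1\le p<\infty$, or $\mathcal X=C[0,1]$ with $p=\infty$. Then, as $n\to\infty$,*
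$$\sup_\mu\frac{R_n^\delta(\mu)}{R_n(\mu)}\asymp\sup_\mu\frac{R_n^+(\mu)}{R_n(\mu)}\asymp(\log n)^\theta,\qquad 
c\Big(\frac{\log n}{\log\log n}\Big)^\theta\le\sup_\mu\frac{R_n^{\rm lin}(\mu)}{R_n(\mu)}\le C(\log n)^\theta .$$

**Corollary 2.** *Under (C.1) and (C.2), the following are equivalent:*

*(a) $\dim\mathcal X<\infty$;*

*(b) $\limsup_nR_n^\delta(\mu)/R_n(\mu)<\infty$ for every $\mu$;*

*(c) $\limsup_nR_n^{\rm lin}(\mu)/R_n(\mu)<\infty$ for every $\mu$.*

## 4. Applications

### 4.1. Ordinary Regression

Take $k=1$, $\mathcal Y=[-1,1]$ and $\varphi(y)=y$, with covariates in $L^2(0,1)$. For every design, some Nadaraya–Watson estimator with weights (2) is minimax up to a factor $C\sqrt{\log n}$. For some designs, every linear smoother has risk bounded away from zero, while a nonlinear estimator has risk of order at most $\sqrt{\log\log n/\log n}$.

### 4.2. Kendall Rank Correlation and Discrimination

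Kendall's kernel
$$\varphi\big((u_1,v_1),(u_2,v_2)\big)=\operatorname{sign}\big((u_1-u_2)(v_1-v_2)\big)$$
satisfies (C.1). So does the indicator of any nontrivial symmetric event in $\mathcal Y^k$. Corollary 1 therefore applies to the estimation of a Lipschitz conditional Kendall correlation, and of the Lipschitz posterior probability of such an event in the discrimination problem of [1].

## 5. Concluding Remarks

In $L^p$, the worst-case cost of local averaging is determined by the geometry of the space, and is smallest for $p=2$. The results concern integrated risk with a known design. The delta sequence of Theorem 1 comes from a duality argument and is not explicit, and the designs of Theorem 2 are discrete and built for the purpose.

We do not know whether the factor $\log\log n$ for signed weights can be removed. It arises in Lemma 7, and resembles the logarithm that separates [24] from the Fourier entropy–influence conjecture. It would also be of interest to find the exact price in a general Banach space.

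## 6. Mathematical Development

Let $\mathcal F$ be the set of $1$-Lipschitz functions from $\mathcal X$ to $[-1,1]$. By Jensen's inequality, (C.3) implies
$$\mathbb E\|x+\xi\|^s\le\|x\|^s+K\,\mathbb E\|\xi\|^s\tag{3}$$
for every centred, finitely valued random vector $\xi$, in $\mathcal X$ and in $\mathcal X^*$.

**A submodel.** Choose a finite set $\mathcal Y_0$ such that $\varphi$ is not constant on $\mathcal Y_0^k$. By symmetry and polarization, $Q\mapsto\int\varphi\,dQ^k$ is not constant on the simplex of laws on $\mathcal Y_0$. It therefore has a positive derivative at some interior point $Q$, in some direction $\Delta$. Put $Q_t=Q+t\Delta$ and
$$\Psi(t_1,\dots,t_k)=\int\varphi\,dQ_{t_1}\cdots dQ_{t_k}.$$
The function $\Psi$ is symmetric and affine in each variable. After shrinking $\Delta$, we have $|\Delta|\le Q/2$ and, for some $\kappa>0$,
$$\kappa\le\partial_j\Psi\le1/k\quad\text{on }[-1,1]^k,\qquad j\le k.\tag{4}$$
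For $f\in\mathcal F$, the conditional law $Q_{f(x)}$ gives $r_f(\mathbf x)=\Psi(f(x_1),\dots,f(x_k))$, which satisfies (C.2).

### 6.1. Reduction to a Geometric Problem

For a partition $\pi$, let $P_\pi$ be the conditional expectation in $L^2(\mu)$ and $|\pi|$ the number of cells. Null cells are merged with other cells. Define
$$\Gamma_n^2=\inf\ \sup_{f\in\mathcal F}\ \mathbb E\Big[\|f-P_\pi f\|_{L^2(\mu)}^2+\frac{|\pi|}n\Big],$$
the infimum running over the random partitions of Example 2. We have $1/n\le\Gamma_n^2\le2$. Tightness of $\mu$ gives $\Gamma_n\to0$, which justifies Remark 1.

**Lemma 1.** $R_n^\delta(\mu)\le C\,\Gamma_n$.

**Proof.** Take a random partition achieving $2\Gamma_n^2$, and define $\delta$ by (2). Put $v(x)=\int\delta(x,y)^2\mu(dy)$. By Jensen's inequality, $\int v\,d\mu\le\mathbb E|\pi|\le2n\Gamma_n^2\le4n$.

Let $u_n(\varphi)$ and $u_n(1)$ be the numerator and denominator of (1), divided by $|I(k,n)|$. Since $|\widehat r_n|\le1$ and $\widehat r_nu_n(1)=u_n(\varphi)$,
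$$|\widehat r_n-u_n(\varphi)|\le|u_n(1)-1|,\qquad \mathbb Eu_n(1)=1.$$

Two summands that share exactly $j\ge1$ indices have covariance at most $\prod\sqrt{v(x_a)v(x_b)}$, the product running over the $j$ pairs of positions $(a,b)$ of the shared indices. By the Cauchy–Schwarz inequality, this integrates to at most $(\int v\,d\mu)^j$. Such pairs of summands form a fraction at most $Cn^{-j}$ of all pairs. Hence the integrated variances of $u_n(\varphi)$ and $u_n(1)$ are at most $C\Gamma_n^2$.

Finally, $\mathbb Eu_n(\varphi)=P^{\otimes k}r$, where $P=\mathbb EP_\pi$ is a contraction. Changing one variable at a time gives
$$\|r-P^{\otimes k}r\|_2\le k\sup_{f\in\mathcal F}\|f-Pf\|_2\le C\Gamma_n.\qquad\square$$

For a finitely supported probability measure $\nu$ on $\mathcal F$, put
$$d_\nu(x,y)^2=\int(f(x)-f(y))^2\nu(df),\qquad \rho(x)=\min\big\{t>0:\ nt^2\mu\{y:d_\nu(x,y)\le t\}\ge1\big\}.$$
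Then $n^{-1/2}\le\rho\le2$ and $|\rho(x)-\rho(y)|\le d_\nu(x,y)\le\|x-y\|$.

**Lemma 2.** *There is a $\nu$ with $\Gamma_n^2\le27\int\rho^2d\mu$.*

**Proof.** The class $\mathcal F$ is totally bounded in $L^2(\mu)$, and $f\mapsto\|f-P_\pi f\|_2^2$ is $2$-Lipschitz on it. Pass to a finite net of mesh $\Gamma_n^2/8$, and apply the separation theorem to the convex hull of the cost vectors of all partitions. This gives $\nu$ such that, for every $\pi$,
$$\int\|f-P_\pi f\|_2^2\,\nu(df)+\frac{|\pi|}n\ge\frac34\Gamma_n^2.\tag{5}$$

We select centres $x_1,x_2,\dots$ greedily. Say that $x_i$ *covers* $x$ if $d_\nu(x,x_i)\le4\rho(x)$. At stage $i$, choose an uncovered point $x_i$ at which $\rho$ is at most twice its infimum over the uncovered points. Let $D_i=\{y:d_\nu(x_i,y)\le\rho(x_i)\}$.

For $j<i$, we have $\rho(x_j)\le2\rho(x_i)$ and $d_\nu(x_i,x_j)>4\rho(x_i)$. So the $D_i$ are disjoint. Each has mass at least $1/(4n)$, so the process stops.

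Moreover, $\rho\ge\rho(x_i)/2$ on $D_i$. Indeed, a point $y\in D_i$ violating this would be covered by an earlier $x_j$. Then $d_\nu(x_i,x_j)<3\rho(x_i)$, which is impossible. It follows that
$$\frac1n\le\rho(x_i)^2\mu(D_i)\le4\int_{D_i}\rho^2d\mu.$$

Assign each point to the first centre that covers it. For the resulting partition, the two terms in (5) are at most $16\int\rho^2d\mu$ and $4\int\rho^2d\mu$. $\square$

### 6.2. Padded Partitions

We must split the space into cells of small mass, so that a fixed proportion of the points lie well inside their cell. We first turn variance into separation, and then smooth the separating function.

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\lambda$ be a probability measure and $t>0$. Suppose that, whenever $\lambda(A)\ge1/2$, some $1$-Lipschitz function has variance at least $t^2$ under $\lambda(\cdot\mid A)$. Then there are two Borel sets, each of measure at least $1/10$, at distance at least $c_0t$.*

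**Proof.** Put $u=c_0t$, and let $A^u$ be the open $u$-neighbourhood of $A$. If the conclusion fails, then
$$\lambda(A)\ge1/10\ \Longrightarrow\ \lambda(A^u)>9/10.\tag{6}$$
Call $A$ *thin* if $\lambda(A)\le1/4$ and $\lambda(A^u)\le2\lambda(A)$. The empty set is thin, and so is an increasing union of thin sets. By exhaustion, there is a thin set $A$ with no thin superset of larger measure. By (6), $\lambda(A)<1/10$. Hence $G=\mathcal X\setminus A^u$ has measure greater than $4/5$.

If $H\subset G$ and $0<\lambda(H)\le1/10$, then $A\cup H$ is not thin. This forces $\lambda(H^u\cap G)>2\lambda(H)$.

Let $f$ be $1$-Lipschitz with $\lambda$-median $m$, and put $H_j=G\cap\{f\ge m+ju\}$. By (6), $\lambda(H_1)<1/10$. Since $H_{j+1}^u\cap G\subset H_j$, we get $\lambda(H_{j+1})\le\lambda(H_j)/2$ for $j\ge1$. The same holds for $-f$. Thus $f$ has variance at most $Cu^2$ under $\lambda(\cdot\mid G)$, with $C$ absolute. For small $c_0$, this contradicts the hypothesis. $\square$

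**Lemma 4.** *Assume (C.3), and let $\operatorname{dist}(A_0,A_1)\ge u>0$. There is a function $h:\mathcal X\to[0,2^{-s}]$, equal to $0$ on $A_0$ and to $2^{-s}$ on $A_1$, such that for each $x$ some $h'(x)\in\mathcal X^*$ satisfies*
$$\|h'(x)\|\le C/u,\qquad |h(x+a)-h(x)-\langle h'(x),a\rangle|\le C(\|a\|/u)^s\quad(a\in\mathcal X).$$

**Proof.** By scaling, assume $u=1$. Call a function $g$ *semiconcave* if
$$\mathbb Eg(x+\xi)\le g(x)+K\mathbb E\|\xi\|^s$$
for all $x$ and all centred, finitely valued $\xi$. Call it *semiconvex* if $-g$ is semiconcave. Infima preserve semiconcavity. So, by (3),
$$v=\min\{\operatorname{dist}(\cdot,A_0)^s,2^{-s}\}\quad\text{and}\quad w=2^{-s}-\min\{\operatorname{dist}(\cdot,A_1)^s,2^{-s}\}$$
are respectively semiconcave and semiconvex. Also $0\le w\le v\le 2^{-s}$.

Let $h$ be the supremum of all semiconvex minorants of $v$. It is semiconvex and $w\le h\le v$, so it has the required values on $A_0$ and $A_1$. For fixed $\xi$, the function $\mathbb Eh(\cdot+\xi)-K\mathbb E\|\xi\|^s$ is another semiconvex minorant of $v$. It is therefore at most $h$, which means that $h$ is also semiconcave.

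Fix $x$ and put $\psi(a)=h(x+a)-h(x)-K\|a\|^s$. This function is bounded above, and $\mathbb E\psi(\xi)\le0=\psi(0)$ for centred $\xi$. Its concave envelope is thus finite and vanishes at $0$. The Hahn–Banach theorem gives a linear functional $\ell\ge\psi$. Semiconvexity with $\xi=\pm a$ then gives
$$h(x+a)-h(x)\ge-\big(h(x-a)-h(x)\big)-2K\|a\|^s\ge\ell(a)-3K\|a\|^s .$$
As $h$ is bounded, $\|\ell\|\le1+3K$. Take $h'(x)=\ell$. $\square$

The next lemma is the main step. Its proof asks about $\log M$ noisy questions concerning a random point. The first-order effects of perturbing that point form a martingale, and so partly cancel.

**Lemma 5.** *Assume (C.3). Let $\lambda$ be a probability measure, $M\ge2$ and $t>0$. Suppose that, under every probability measure $\lambda'\le4M\lambda$, some $1$-Lipschitz function has variance at least $t^2$. Then there are finitely many disjoint Borel sets $A_z$ with $\lambda(A_z)\le2/M$ and*
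$$\lambda\{x:\ B(x,\eta)\subset A_z\text{ for some }z\}\ge\frac1{10},\qquad\text{where }\eta=c\,t(\log M)^{-1/s}.$$

**Proof.** *Step 1: the questions.* Let $X\sim\lambda$. We generate signs successively. Given $X=x$ and the word $z$ of previous signs, the next sign equals $\epsilon\in\{-1,1\}$ with probability $(1+\epsilon h_z(x))/2$. The functions $h_z:\mathcal X\to[0,1/2]$ are chosen recursively.

Let $p_z(x)$ be the probability of the word $z$ given $X=x$, and put
$$\bar p_z=\int p_z\,d\lambda,\qquad L_z=p_z/\bar p_z,\qquad\lambda_z=L_z\lambda.$$
Thus $\lambda_z$ is the posterior law of $X$. Call $z$ *active* if $\lambda_z\{L_z\le M\}\ge1/2$.

If $z$ is inactive, set $h_z=0$, so that all its extensions are inactive. If $z$ is active, then $\lambda_z(\cdot\mid L_z\le M)\le2M\lambda$, and Lemma 3 applies to this measure. Let $h_z$ be the function given by Lemma 4 for the two resulting sets, with $u=c_0t$. With $\bar h_z=\int h_z\,d\lambda_z$, we then have
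$$\int_{\{L_z\le M\}}(h_z-\bar h_z)^2d\lambda_z\ge c.\tag{7}$$

*Step 2: localization.* Put $\Phi(L)=L\log(1+M/L)$. This function is nonnegative, and
$$\Phi''(L)=-\frac{M^2}{L(L+M)^2}.$$
Given $z$ alone, the next sign equals $\epsilon$ with probability $(1+\epsilon\bar h_z)/2$. For fixed $x$, the ratio
$$\frac{L_{z\epsilon}(x)}{L_z(x)}=\frac{1+\epsilon h_z(x)}{1+\epsilon\bar h_z}$$
lies in $[1/2,2]$, has mean $1$, and has variance at least $(h_z(x)-\bar h_z)^2$. If $L\le M$, then $-\Phi''\ge1/(18L)$ on $[L/2,2L]$. Taylor's formula and concavity give
$$\mathbb E\big[\Phi(L_{z\epsilon}(x))\mid z\big]\le\Phi(L_z(x))-\frac1{36}L_z(x)\,(h_z(x)-\bar h_z)^2\,\mathbb 1_{\{L_z(x)\le M\}} .$$

By (7), the nonnegative quantity $\int\Phi(L_z)d\lambda$ decreases in mean by at least a constant at every active step. Its initial value is $\log(1+M)$. Hence, for a suitable $T\asymp\log M$, the word $Z=(Z_1,\dots,Z_T)$ is inactive with probability at least $4/5$. Consequently,
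$$\mathbb P\big(L_Z(X)>M\big)\ge2/5.\tag{8}$$

*Step 3: stability.* Condition on $X=x$, and write $h_j$ for the function used at step $j$. The sum
$$\Xi=\sum_{j\le T}\frac{Z_j\,h_j'(x)}{1+Z_jh_j(x)}$$
is a martingale in $\mathcal X^*$, with increments of norm at most $C/u$. Iterating (3) gives $\mathbb E\|\Xi\|^s\le CT/u^s$.

We now use Lemma 4 and the inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$. Simultaneously for all $\|a\|<2\eta\le u$,
$$\log\frac{p_Z(x+a)}{p_Z(x)}=\sum_{j\le T}\log\Big(1+\frac{Z_j(h_j(x+a)-h_j(x))}{1+Z_jh_j(x)}\Big)\ge-2\eta\|\Xi\|-CT(\eta/u)^s .$$
Choose $\eta$ to be a small multiple of $uT^{-1/s}$. By Markov's inequality, the right side exceeds $-\log2$ with probability at least $9/10$.

Call a pair $(x,z)$, with $z$ of length $T$, *good* if $L_z(x)>M$ and $p_z\ge p_z(x)/2$ on $B(x,2\eta)$. By (8), the pair $(X,Z)$ is good with probability at least $3/10$.

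*Step 4: rounding.* For words of length $T$, define the Borel functions
$$q_z(y)=\mathbb 1_{\{L_z(y)\ge M/2\}}\inf_{B(y,\eta)}p_z .$$
Let $E_z$ be independent standard exponential variables, and put
$$A_z=\{y:\ q_z(y)/E_z>q_{z'}(y)/E_{z'}\text{ for all }z'\ne z\}.$$
These sets are disjoint. Since $A_z\subset\{L_z\ge M/2\}$, we have $\lambda(A_z)\le2/M$.

On $B(x,\eta)$, we have $q_{z'}\le p_{z'}(x)$ for every $z'$. If $(x,z)$ is good, we also have $q_z\ge p_z(x)/2$ there. In that case $B(x,\eta)\subset A_z$ on the event
$$\frac{p_z(x)}{2E_z}>\max_{z'\ne z}\frac{p_{z'}(x)}{E_{z'}},$$
which has probability at least $p_z(x)/2$. These events are disjoint for different $z$. Sum over the good $z$ and integrate in $x$. The expected measure of the set in the statement is at least $3/20$, so some realization of $(E_z)$ works. $\square$

### 6.3. Proof of Theorem 1

Take $\nu$ from Lemma 2, and put $\Lambda=(\log n)^{1/s}$. By Lemmas 1 and 2, it suffices to prove
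$$R_n(\mu)^2\ge c\Lambda^{-2}\int\rho^2d\mu.\tag{9}$$

*Separating the scales.* For $\vartheta\in[0,1)$ and $j\in\mathbb Z$, put $t_j=2^{j+\vartheta}$ and $\Sigma_j=\{t_j\le\rho<2t_j\}$. Only finitely many $\Sigma_j$ are nonempty. Let $E$ be the set where $\log_2\rho-\vartheta$ is within $1/400$ of an integer. Averaging over $\vartheta$, we may assume that
$$\int_E\rho^2d\mu\le\frac1{200}\int\rho^2d\mu.$$
Since $\rho$ is $1$-Lipschitz, $B(x,t_j/1000)\subset\Sigma_j$ for $x\in\Sigma_j\setminus E$.

*A single scale.* Fix $j$ with $\mu(\Sigma_j)>0$. Put $\lambda=\mu(\cdot\mid\Sigma_j)$ and $M=nt_j^2\mu(\Sigma_j)/32\le n$. For $x\in\Sigma_j$, the definition of $\rho$ gives
$$\mu\{y:d_\nu(x,y)\le t_j/2\}<4/(nt_j^2).\tag{10}$$
A probability measure $\lambda'\le4M\lambda$ gives each of these sets mass at most $1/2$. Therefore
$$\int\operatorname{Var}_{\lambda'}(f)\,\nu(df)=\frac12\iint d_\nu^2\,d\lambda'd\lambda'\ge\frac{t_j^2}{16}.$$

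If $M\ge2$, apply Lemma 5 with $t=t_j/4$, and intersect the resulting sets with $\Sigma_j$. If $M<2$, use the single set $\Sigma_j$. In both cases, every set obtained has $\mu$-measure at most $64/(nt_j^2)$. Give each of them the height $\eta_A=c_1t_j/\Lambda$, where $c_1\le10^{-3}$ is small enough for Lemma 5.

Collecting all the scales, we obtain a finite disjoint family $\mathcal A$ with $\eta_A\le1$, $n\eta_A^2\mu(A)\le1$ and
$$\sum_{A\in\mathcal A}\eta_A^2\,\mu\{x:B(x,\eta_A)\subset A\}\ge\frac{c_1^2}{\Lambda^2}\sum_jt_j^2\Big(\frac{\mu(\Sigma_j)}{10}-\mu(\Sigma_j\cap E)\Big)\ge\frac{c_1^2}{50\Lambda^2}\int\rho^2d\mu.\tag{11}$$

*Assouad's argument.* Put $g_A=\min\{\eta_A,\operatorname{dist}(\cdot,A^c)\}$. For $\epsilon\in\{0,1\}^{\mathcal A}$, the function
$$f_\epsilon=\sum_A\epsilon_Ag_A=\max_A\epsilon_Ag_A$$
belongs to $\mathcal F$. Use the submodel $Q_{f_\epsilon(x)}$.

When only $\epsilon_A$ changes, the Kullback–Leibler divergence between the two sample laws is at most $n\eta_A^2\mu(A)/4\le1/4$. Their total variation distance is thus at most $1/2$. By (4), changing $\epsilon_A$ from $0$ to $1$ raises $r_{f_\epsilon}(\mathbf x)$ by at least $\kappa g_A(x_1)$.

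So, for any estimator and any $\mathbf x$ with $x_1\in A$, the mean squared error at $\mathbf x$, averaged over $\epsilon$, is at least $\kappa^2g_A(x_1)^2/8$. Integrating and using (11) proves (9).

*Finite dimension.* Replace Lemma 5 by a randomly shifted grid whose cells have diameter at most $t_j/2$. By (10), these cells meet $\Sigma_j$ in sets of measure at most $4/(nt_j^2)$. For some shift, finitely many cells contain the balls of radius $c(\mathcal X)t_j$ around a set of points of $\lambda$-measure at least $1/10$. The rest of the argument applies with $\Lambda=1$. $\square$

### 6.4. Lipschitz Functions on a High-Dimensional Torus

In this subsection, $2<p\le\infty$ and $1/q=1-1/p$. Give $\mathbb T^N=(\mathbb R/\mathbb Z)^N$ its Haar measure and its $\ell_p$ product metric $d_p$. Let $\mathcal L_{N,p}$ be the set of $1$-Lipschitz functions from $\mathbb T^N$ to $[-1,1]$.

The binary digits of the coordinates are independent fair bits, indexed by $b=(i,a)$ with $i\le N$ and $a\ge1$. For a finite set $S$ of bits, $\widehat f(S)$ is the Walsh coefficient of $f$. Let $D_bf$ be half the difference between $f$ and $f$ with bit $b$ flipped. Put
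$$\omega_b=a,\qquad\omega(S)=\sum_{b\in S}\omega_b,\qquad U_f=\Big(\sum_b\omega_b|D_bf|^q\Big)^{1/q}.$$

**Lemma 6.** *For $f\in\mathcal L_{N,p}$ and $m\ge1$, with $C$ independent of $N$,*
$$\|U_f\|_4\le C,\qquad\sum_{\omega(S)>m}\widehat f(S)^2\le Cm^{-2/q}.$$

**Proof.** Let $v$ range over the shifts $\pm2^{-a}e_i$, with weights $\omega_v=a$. Put $\Delta_v(x)=|f(x+v)-f(x)|\le2^{-a}$ and
$$V_\sigma(x)=\Big(\sum_v\omega_v(\Delta_v(x)-\sigma)_+^q\Big)^{1/q},\qquad\sigma\ge0.$$
Flipping a digit is one of these shifts, so $U_f\le V_0$.

Fix $l>0$ and put $\zeta(x)=\min\{\sigma\ge0:V_\sigma(x)\le l\}$. Each $\Delta_v$ is $2$-Lipschitz, hence so is $\zeta$. Also $\{\zeta>0\}=\{V_0>l\}$. Minkowski's inequality gives
$$(V_0-l)_+^q\le\sum_v\omega_v\min(\Delta_v,\zeta)^q.$$

Consider the segment from $x$ to $x+v$. If it stays in $\{\zeta>0\}$, then $f$ makes its whole increment inside that set. Otherwise, $\zeta$ falls from $\zeta(x)$ to $0$ inside that set. In either case, for almost every $x$,
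$$\min(\Delta_v(x),\zeta(x))\le2^{-a}\int_0^1\big[(|\partial_if|+|\partial_i\zeta|)\mathbb 1_{\{\zeta>0\}}\big](x+tv)\,dt.$$
Almost everywhere, $\|\nabla f\|_q\le1$ and $\|\nabla\zeta\|_q\le2$. Jensen's inequality, translation invariance and $\sum_aa2^{-a}=2$ now give
$$\mathbb E(V_0-l)_+^q\le36\,\mathbb P(V_0>l).$$
Thus $\mathbb P(V_0>l+72)\le\frac12\mathbb P(V_0>l)$ for every $l>0$. This proves the first assertion.

For the second, put $\tau=m^{-1/q}$ and
$$G_b=D_bf\,\mathbb 1_{\{|D_bf|\le\tau\}},\qquad F=\sum_b\omega_b(D_bf-G_b).$$
Then $|F|\le\tau^{1-q}U_f^q$ and $\sum_b\omega_bG_b^2\le\tau^{2-q}U_f^q$. The function $G_b$ is odd in bit $b$, so
$$\omega(S)\widehat f(S)=\widehat F(S)+\sum_{b\in S}\omega_b\widehat G_b(S).$$
By the Cauchy–Schwarz inequality and Parseval's identity,
$$\sum_{\omega(S)>m}\widehat f(S)^2\le\frac{2\|F\|_2^2}{m^2}+\frac2m\sum_b\omega_b\|G_b\|_2^2\le Cm^{-2/q}.\qquad\square$$

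**Lemma 7.** *For each integer $m\ge1$, there is an exponent $q_m\in(1,2-c/m]$ such that every bounded measurable function $f$ of countably many fair bits satisfies*
$$\Big(\sum_{|S|\le m}|\widehat f(S)|^{q_m}\Big)^{1/q_m}\le m^C\|W_f\|_2,\qquad W_f=\Big(|f|^q+\sum_b|D_bf|^q\Big)^{1/q}.$$

**Proof.** Write $1/q_m=1/2+\epsilon_m$, and start from $q_1=\max(q,4/3)$. For $m\ge2$, put
$$m'=\min\{m-1,\lfloor m/2+\sqrt m\rfloor\},\qquad\epsilon_m=\epsilon_{m'}/2.$$
Then $m/2\le m'\le\min(15m/16,\ m/2+\sqrt m)$. So the iteration $m\mapsto m'$ reaches $1$ in $O(\log m)$ steps. The product of the factors $1+2/\sqrt m$ along it is bounded, and hence $c\le m\epsilon_m\le1/4$.

Let $B_m$ be the best constant in place of $m^C$. We have $B_1\le1$, by $|\widehat f(\{b\})|\le\mathbb E|D_bf|$ and Minkowski's inequality. It suffices to prove $B_m\le2eB_{m'}$.

Fix a set $J$ of bits, and put $w=q_{m'}$. Let $a_{S_1S_2}=\widehat f(S_1\cup S_2)$, where $S_1\subset J$, $S_2\subset J^c$ and $|S_1|,|S_2|\le m'$. Let $f_z$ be the restriction of $f$ obtained by fixing the bits outside $J$ to $z$.

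The entries of row $S_1$ are Walsh coefficients of $z\mapsto\widehat{f_z}(S_1)$. Since $(w-1)^{-m'/2}\le e^{3m'\epsilon_{m'}}\le e$, Lemma A1 gives
$$\sum_{S_1}\|a_{S_1\cdot}\|_2^w\le e^w\,\mathbb E_z\sum_{|S_1|\le m'}|\widehat{f_z}(S_1)|^w\le(eB_{m'})^w\,\mathbb E_z\|W_{f_z}\|_2^w\le\big(eB_{m'}\|W_f\|_2\big)^w.$$
The same bound holds for the columns. Lemma A2 therefore gives $\|a\|_{q_m}\le eB_{m'}\|W_f\|_2$.

Now put each bit in $J$ independently with probability $1/2$. A set $S$ with $|S|\le m$ has both parts of size at most $m'$ with probability at least $1/2$. This is immediate if $m'=m-1$, and follows from Chebyshev's inequality otherwise. Averaging $\|a\|_{q_m}^{q_m}$ over $J$ completes the proof. $\square$

By an $(\varepsilon,\mathcal H)$-*net* we mean an $\varepsilon$-net in $L^2$ with at most $e^{\mathcal H}$ elements. Fix $K_0\ge1$. We consider two regimes:

* **(a)** $N\le K_0\log n$, with $\varepsilon_n=1/\log n$;
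* **(b)** $N\le n^{K_0}$, with $\varepsilon_n=\log\log n/\log n$.

In the next two lemmas, $C$ and the threshold for $n$ may also depend on $K_0$.

**Lemma 8.** *In either regime, $\mathcal L_{N,p}$ has a $(C\varepsilon_n^{1/q},\sqrt n)$-net for all large $n$.*

**Proof.** (a) For $u>0$,
$$\#\{S:\omega(S)\le m\}\le e^{um}\prod_{a\ge1}(1+e^{-ua})^N\le\exp\Big(um+\frac N{e^u-1}\Big).$$
Choose $u$ with $K_0/(e^u-1)\le1/8$, and take $m=(\log n)/(8u)$. By Lemma 6, the class lies within $Cm^{-1/q}$ of the unit ball of a space of dimension at most $n^{1/4}$. Take a $(1/n)$-net of that ball.

(b) Let $m=\lfloor c_2\log n/\log\log n\rfloor$. Keep only the coefficients with $\omega(S)\le m$ and $|\widehat f(S)|\ge n^{-1/8}$. There are at most $n^{1/4}$ of them.

Since $|S|\le\omega(S)$ and $W_f\le1+U_f$, Lemmas 6 and 7 bound the squared error by
$$Cm^{-2/q}+Cm^{C}n^{-c/m}.$$
This is at most $Cm^{-2/q}$ when $c_2$ is small. The retained sets are chosen among at most $(Nm+1)^m$ candidates. Counting the possible choices, and discretizing the coefficient vector at mesh $1/n$, gives a net of log-cardinality $O(n^{1/4}\log^2n)$. $\square$

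### 6.5. Construction of the Designs

We return to $1\le p\le\infty$, with $\theta=\max(1/p,1-1/p)$.

**Lemma 9.** *Assume (C.4). In either regime, and for all large $n$, there are a finitely supported law $\mu_0$ on $\mathcal X$ and functions $\chi_1,\dots,\chi_N$ on its support with the following properties.*

1. *The $\chi_j$ are $2\pi$-Lipschitz and bounded by $1$. Under $\mu_0$ they are independent and centred, with variance $1/2$.*
2. *The functions $r:\mathcal X^k\to[-1,1]$ satisfying (C.2) have a $(C\varepsilon_n^\theta,\sqrt n)$-net in $L^2(\mu_0^k)$.*

**Proof.** Put $H=nkN$, and give the grid $G=(H^{-1}\mathbb Z/\mathbb Z)^N$ its uniform law.

Lemma 8 also applies to $[-1,1]$-valued Lipschitz functions on $G^k$. Indeed, extend such a function to $\mathbb T^{kN}$, and average the elements of the net over the grid cubes. This adds only $O(1/n)$ to the radius.

In both cases below, the support of $\mu_0$ has a map $\Pi$ onto $G$ that sends $\mu_0$ to the uniform law. We set $\chi_j=\cos(2\pi\Pi_j)$, which gives the distributional part of Property 1.

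*Case $p>2$.* Embed $G$ in $\ell_p^{2N}$ by $\gamma\mapsto(\cos2\pi\gamma_j,\sin2\pi\gamma_j)_{j\le N}$, and then in $\mathcal X$ by (C.4). Let $\mu_0$ be the image of the uniform law, and let $\Pi$ be the inverse map. Each $\chi_j$ is a coordinate in $\ell_p^{2N}$, so it is $1$-Lipschitz. The embedding is $C$-Lipschitz for $d_p$, so Property 2 follows from Lemma 8.

*Case $p\le2$.* Join two points of $G$ when their $d_\infty$-distance is $1/H$. The resulting graph has edge set $\mathsf E$, and its path metric is $Hd_\infty$. Let $\partial:\mathbb F_2^{\mathsf E}\to\mathbb F_2^G$ be the boundary map, and put
$$\mathcal C_\gamma=\{y:\ \partial y=\mathbb 1_{\{\gamma\}}+\mathbb 1_{\{0\}}\},\qquad\gamma\in G.$$
These are distinct cosets of $\ker\partial$. They have two properties.

* If $y\in\mathcal C_\gamma$ and $y'\in\mathcal C_{\gamma'}$, then the edge set $y+y'$ contains a path from $\gamma$ to $\gamma'$. So the Hamming distance between $y$ and $y'$ is at least $Hd_\infty(\gamma,\gamma')$.
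* Adding a fixed geodesic from $\gamma$ to $\gamma'$ maps $\mathcal C_\gamma$ bijectively onto $\mathcal C_{\gamma'}$. It moves every point by exactly $Hd_\infty(\gamma,\gamma')$.

For a large integer $L$, let $\Omega=\bigcup_\gamma\mathcal C_\gamma^L$, with its uniform law. Put $\Pi=\gamma$ on $\mathcal C_\gamma^L$. Let $\varrho$ be the Hamming distance on $\Omega$ divided by $HL$.

Regard the points of $\Omega$ as $0$–$1$ vectors, and multiply them by $(HL)^{-1/p}$. This embeds $(\Omega,\varrho^{1/p})$ isometrically in a finite-dimensional $\ell_p$ space. Now apply (C.4), and let $\mu_0$ be the image law. By the first property of the cosets,
$$d_\infty(\Pi y,\Pi y')\le\min(1,\varrho(y,y'))\le\varrho(y,y')^{1/p}.$$
This completes the proof of Property 1.

Let $r$ be as in Property 2. Put $\varrho_k(\mathbf y,\mathbf y')=\max_j\varrho(y_j,y_j')$, $\varepsilon=\varepsilon_n$ and $\beta=2\varepsilon^{1/p-1}$. Then
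$$|r(\mathbf y)-r(\mathbf y')|\le2\varrho_k(\mathbf y,\mathbf y')^{1/p}\le2\varepsilon^{1/p}+\beta\varrho_k(\mathbf y,\mathbf y').$$
Hence the function
$$\widetilde r(\mathbf y)=\min_{\mathbf y'\in\Omega^k}\{r(\mathbf y')+\beta\varrho_k(\mathbf y,\mathbf y')\}$$
takes values in $[-1,1]$, is $\beta$-Lipschitz for $\varrho_k$, and is uniformly within $2\varepsilon^{1/p}$ of $r$.

Let $\bar r$ be the conditional mean of $\widetilde r$ given $(\Pi y_1,\dots,\Pi y_k)$. By the second property of the cosets, $\bar r$ is $\beta$-Lipschitz on $(G^k,d_\infty)$.

Under this conditioning, $\mathbf y$ consists of $kL$ independent blocks. Changing one block moves $\widetilde r$ by at most $\beta|\mathsf E|/(HL)$. The Efron–Stein inequality [30] gives
$$\|\widetilde r-\bar r\|_2^2\le\frac{k\beta^2|\mathsf E|^2}{H^2L}\le\varepsilon^{2/p}$$
once $L$ is large enough.

Finally, apply Lemma 8, for the metric $d_\infty$, to $\bar r/\beta$. The resulting net has radius at most $3\varepsilon^{1/p}+C\beta\varepsilon\le C\varepsilon^{1/p}$, and $1/p=\theta$. $\square$

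### 6.6. Proof of Theorem 2

For (i), use regime (a) with $N=\lceil K_1\log n\rceil$, where $K_1$ is fixed below. For (ii), use regime (b) with $N=4n^k$. Let $\mu_0$ be given by Lemma 9.

*The minimax risk.* Split the sample into $\lfloor n/k\rfloor$ disjoint $k$-tuples. These form an ordinary regression sample with design $\mu_0^k$, regression function $r$ and responses in $[-1,1]$. Lemmas 9 and A3 give
$$R_n(\mu_0)^2\le C\varepsilon_n^{2\theta}+Cn^{-1/4}\le C\varepsilon_n^{2\theta}.\tag{12}$$

*The restricted risks.* With (iii) in mind, consider any design $\mu\ge w\mu_0$, where $w>0$. Extend $\chi_j/(2\pi)$ to a function $f_j\in\mathcal F$, and put $r_j=r_{f_j}$. Since $\Psi$ is affine in each variable, (4) gives, on the support of $\mu_0$,
$$T_j(x_1):=\int r_j(\mathbf x)\,\mu(dx_2)\cdots\mu(dx_k)=\alpha_j+\kappa_j\chi_j(x_1),\qquad\kappa_j\ge\frac\kappa{2\pi}.$$

Take a linear estimator, and let $\overline W_{\mathbf i}(x_1)$ be its weights integrated over $x_2,\dots,x_k$. In model $j$, take the conditional mean of the estimator given the covariates, and integrate it in the same way. The result is
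$$V_j(x_1)=\sum_{\mathbf i}\overline W_{\mathbf i}(x_1)\,r_j(X_{i_1},\dots,X_{i_k}).$$
The law of the covariates does not depend on $j$. By Jensen's inequality, the squared risk is at least
$$\frac wN\,\mathbb E\sum_{j\le N}\|V_j-T_j\|_{L^2(\mu_0)}^2.\tag{13}$$
From now on, the covariates are fixed.

In case (ii), the $V_j$ and the constants span a space of dimension at most $n^k+1\le N/2$. The $N$ functions $\sqrt2\chi_j$ are orthonormal, so their squared distances to this space sum to at least $N/2$. Thus (13) is at least $cw$.

In case (i), the estimator is a local average. The vector $V(x_1)=(V_j(x_1))_j$ lies in the convex hull of at most $n^k$ fixed vectors of $[-1,1]^N$. Write $\chi=(\chi_j)_j$ and $T=(T_j)_j$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables [30] give
$$\int\langle\chi,V\rangle\,d\mu_0\le\sqrt{2Nk\log n},\qquad\text{whereas}\qquad\int\langle\chi,T\rangle\,d\mu_0\ge\frac{\kappa N}{4\pi}.$$
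Choose $K_1$ so large that the first bound is at most half of the second. Since $|\chi|^2\le N$, the Cauchy–Schwarz inequality gives $\int|T-V|^2d\mu_0\ge cN$. Again, (13) is at least $cw$.

Taking $\mu=\mu_0$ and $w=1$, together with (12), proves (i) and (ii).

*A fixed design.* Work in either regime. We choose weights $w_l$, sample sizes $n_l$ and laws $\mu_l$ recursively, starting from $w_1=1$. Given $w_l$ and $\mu_1,\dots,\mu_{l-1}$, take $n_l$ large. Let $\mu_l$ be the law constructed above for $n_l$, translated so that its support avoids the earlier supports. Then put $w_{l+1}=w_l\varepsilon_{n_l}^{2\theta}/2$.

Let $\mu$ be $\sum_lw_l\mu_l$, normalized to mass one. Then $\mu\ge w_l\mu_l/2$, so the restricted risk at $n_l$ is at least $c\sqrt{w_l}$.

To bound the minimax risk at $n_l$, split $\mathcal X^k$ into three parts.

* The tuples with a coordinate in the support of some $\mu_{l'}$, $l'>l$, have mass at most $Cw_l\varepsilon_{n_l}^{2\theta}$. Approximate $r$ by $0$ there.
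* The tuples with all coordinates in the earlier supports form a finite set that does not depend on $n_l$. Use mesh $1/n_l$ there.
* The remaining tuples have mass at most $Cw_l$. Fix those coordinates that lie in the earlier supports. Use the net of Lemma 9 in the other coordinates, averaging its elements over the unused variables.

This gives a $(C\sqrt{w_l}\,\varepsilon_{n_l}^\theta+1/n_l,\ C_l\sqrt{n_l})$-net, where $C_l$ depends only on $k$ and the earlier supports. If $n_l$ was taken large enough, Lemma A3 gives $R_{n_l}(\mu)\le C\sqrt{w_l}\,\varepsilon_{n_l}^\theta$. The two regimes yield $\mu'$ and $\mu''$, which proves (iii). $\square$

**Proof of the corollaries.** Corollary 1 combines Theorem 1, with $1/s=\theta$, and Theorem 2(i)–(ii). In Corollary 2, (a) implies (b) by Theorem 1, and (b) implies (c) because $R_n^{\rm lin}\le R_n^\delta$. If (a) fails, then (C.4) holds with $p=2$, and Theorem 2(iii) contradicts (c). $\square$

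## Appendix A

**Lemma A1** (Bonami–Beckner inequality [31]). *For $1<w\le2$ and a function $g$ of independent fair bits,*
$$\Big(\sum_{|S|\le m}\widehat g(S)^2\Big)^{1/2}\le(w-1)^{-m/2}\|g\|_w .$$

**Lemma A2** (Blei's inequality; see [25]). *If $1\le w\le2$ and $1/v=\frac12(1/w+1/2)$, then every matrix $a$ satisfies*
$$\|a\|_v^2\le\Big(\sum_i\|a_{i\cdot}\|_2^w\Big)^{1/w}\Big(\sum_j\|a_{\cdot j}\|_2^w\Big)^{1/w}.$$

This follows from Hölder's inequality for mixed norms and Minkowski's inequality.

**Lemma A3.** *Consider $n'$ independent, identically distributed regression observations with responses in $[-1,1]$. Suppose that the regression function belongs to a class with an $(\varepsilon,\mathcal H)$-net in $L^2$ of the design law, where $\mathcal H\ge1$. Then least squares over the net, truncated to $[-1,1]$, has mean integrated squared error at most $\varepsilon^2+C\sqrt{\mathcal H/n'}$.*

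Indeed, the excess risk over the best element of the net is at most twice the maximal deviation of the empirical risks. Hoeffding's maximal inequality [30] bounds the mean of this deviation by $C\sqrt{\mathcal H/n'}$.
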